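# A Short Convergence Proof for Stochastic Optimization of LogSumExp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gladin, Kroshnin, Zhu and Dvurechensky minimize LogSumExp objectives by running the projected stochastic subgradient method on a SoftPlus surrogate with one auxiliary scalar variable. Their convergence proof characterizes and localizes the optimal value of this variable. We give a self-contained proof that never uses that value. Jensen's inequality and the AM–GM inequality bound the surrogate from below everywhere, and the iterates are then compared with an explicit point. Under the same assumptions, the argument halves the bias term and doubles the admissible range of the approximation parameter.

## 1. Introduction

Distributionally robust optimization, entropic optimal transport and softmax classification all lead to objectives built from the log-partition functional

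$$
F(\varphi):=\log \mathbb E\,e^{\varphi(X)},\qquad X\sim\mu .
$$

Since the logarithm is outside the expectation, replacing $\mu$ by a sample generally biases the gradient. Gladin et al. (2025) avoid this by introducing a scalar variable $\alpha$ and minimizing the surrogate

$$
G_\rho(\varphi,\alpha):=\alpha-1+\mathbb E\,h_\rho(\varphi(X)-\alpha),
\qquad h_\rho(s):=\frac1\rho\log(1+\rho e^s),
\tag{1}
$$

where $\rho>0$. Their main theorem (Theorem 2.9) bounds the error, measured in $F$, of the projected stochastic subgradient method applied to (1).

Their proof is built around the implicitly defined minimizer $\alpha_\rho$ of $G_\rho(\varphi,\cdot)$. It starts from the stationarity equation for $\alpha_\rho$ and uses it twice: to bound the minimal value in terms of $\alpha_\rho$, and to bound $\alpha_\rho$ itself by comparison with a test point. The resulting logarithmic estimate is then linearized. Finally, the range of $\alpha$ is enlarged and shown to contain $\alpha_\rho$, so that the iterates can be compared with it.

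We show that $\alpha_\rho$ can be removed from the argument. The subgradient method competes with every feasible point, optimal or not. It is therefore enough to bound $G_\rho$ from above at one explicit point, $\alpha=F(\varphi)$, and from below at an arbitrary point. Both bounds are short direct computations.

**Related works.** The formula $F(\varphi)=\min_\alpha\{\alpha-1+\mathbb E e^{\varphi(X)-\alpha}\}$ goes back to Ben-Tal & Teboulle (1986). Gladin et al. (2025) derive its relaxation (1) from their Safe KL divergence, and identify precursors in Bouchard (2007) and Soma & Yoshida (2020).

Iashchinskaia & Gladin (2026) obtain a faster rate for (1) when the losses are bounded and smooth, with bounded gradients. They import the approximation bound and the localization of $\alpha_\rho$ from Gladin et al. (2025). Wei et al. (2026) analyze a different algorithm for the exact exponential formulation, also with bounded losses. Neither work covers the theorem considered here, and we know of no proof of it other than the original.

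Our proof shares two ingredients with the original. The first is the standard subgradient estimate (Nemirovski et al., 2009), which we reprove. The second is the inequality $\mathbb E[Z/(1+tZ)]\ge 1/(1+t\,\mathbb EZ^2)$ for $t\ge0$ and $Z\ge0$ with $\mathbb EZ=1$. Gladin et al. obtain it from Cauchy–Schwarz and apply it at one value of $t$ to locate $\alpha_\rho$. We integrate it in $t$, which bounds the objective itself. Such two-moment bounds, with two-point extremal distributions, are classical (see Karlin & Studden, 1966). Our comparison point is the minimizer of the exact exponential formulation, which Wei et al. (2026) use in that setting.

**Contributions.**

1. We give a shorter proof of the convergence theorem of Gladin et al. (2025). It needs no minimizer of the surrogate, no optimality condition and no differentiation under the integral. Appendix A contains the entire argument.
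2. The same proof reduces the bias from $2\rho\hat\varkappa$ to $\rho\hat\varkappa$, where $\hat\varkappa$ is the moment ratio in Assumption 2.2. It allows $\rho\le1/\hat\varkappa$ in place of $\rho<1/(2\hat\varkappa)$, and it does not require enlarging the range of $\alpha$.
3. As a by-product, we recover their bounds comparing the surrogate with $F$ and determine the exact worst-case gap.

**Notation.** Throughout, $\mu$ is a probability measure on $\mathcal X$ and $X\sim\mu$. All functions are measurable, and $\varphi$ and the losses are real-valued. When $\mathbb Ee^{2\varphi(X)}<\infty$, we put

$$
\varkappa(\varphi):=\frac{\mathbb Ee^{2\varphi(X)}}{(\mathbb Ee^{\varphi(X)})^2}\ge1 ,
$$

and otherwise $\varkappa(\varphi):=\infty$. We write $|\mathcal A|$ for the length of an interval $\mathcal A$, and $\Pi_C$ for the Euclidean projection onto a closed convex set $C$.

## 2. SoftPlus Bounds for the Log-Partition Function

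The following proposition, proved in Appendix A, contains everything we need about the accuracy of the surrogate.

**Proposition 2.1.** *Let $\rho>0$ and $F(\varphi)<\infty$.*

*(i) We have $G_\rho(\varphi,F(\varphi))\le F(\varphi)$.*

*(ii) If $\rho\varkappa(\varphi)\le1$, then $G_\rho(\varphi,\alpha)\ge F(\varphi)-\rho\varkappa(\varphi)$ for every $\alpha\in\mathbb R$.*

### 2.1. Convergence for Parametric Models

Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex, and let $L(x,\theta)$ be a loss. For $\varphi=L(\cdot,\theta)$, we abbreviate the quantities above to $F(\theta)$, $G_\rho(\theta,\alpha)$ and $\varkappa(\theta)$. The hypotheses are those of Gladin et al. (2025, Assumption 2.8).

**Assumption 2.2.**

- Each $L(x,\cdot)$ is convex and has subgradients $g(x,\theta)$ with $\mathbb E\|g(X,\theta)\|^2\le M^2$ for all $\theta\in\Theta$.
- $F$ attains its minimum $F^\star$ over $\Theta$ on a nonempty set $\Theta^\star$, and $\underline F\le F^\star\le U$.
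- $\hat\varkappa:=\sup_{\theta\in\Theta}\varkappa(\theta)<\infty$.

For $z=(\theta,\alpha)$, define

$$
g_\rho(x,z):=\begin{bmatrix}w\,g(x,\theta)\\ 1-w\end{bmatrix},
\qquad
w:=h_\rho'(L(x,\theta)-\alpha)=\frac{1}{\rho+e^{\alpha-L(x,\theta)}} .
\tag{2}
$$

Given a compact interval $\mathcal A$, a starting point $z_1=(\theta_1,\alpha_1)\in\Theta\times\mathcal A$ and independent samples $X_k\sim\mu$, the method computes

$$
z_{k+1}=\Pi_{\Theta\times\mathcal A}\bigl(z_k-\eta\,g_\rho(X_k,z_k)\bigr),
\qquad
\bar z_N=(\bar\theta_N,\bar\alpha_N):=\frac1N\sum_{k=1}^N z_k .
\tag{3}
$$

**Theorem 2.3.** *Under Assumption 2.2, take $0<\rho\le1/\hat\varkappa$ and any compact interval $\mathcal A\supseteq[\underline F,U]$. Let $D_\star\ge\operatorname{dist}(\theta_1,\Theta^\star)$, and let $R>0$ satisfy $R^2\ge D_\star^2+|\mathcal A|^2$. Then method (3) with stepsize*

$$
\eta=\frac{\rho R}{\sqrt{N(M^2+1)}}
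$$

*satisfies*

$$
\mathbb E\bigl[F(\bar\theta_N)-F^\star\bigr]\le\frac{R\sqrt{M^2+1}}{\rho\sqrt N}+\rho\hat\varkappa .
$$

*Remark 2.4.* Theorem 2.9 of Gladin et al. (2025) concerns the case

$$
\rho<\frac1{2\hat\varkappa},\qquad
\mathcal A=[\underline F-2\rho\hat\varkappa,\,U],\qquad
R^2=D_\star^2+(U-\underline F+2\rho\hat\varkappa)^2 .
$$

It has the same iterates, stepsize and first error term, and its second error term is $2\rho\hat\varkappa$. It therefore follows from Theorem 2.3, which also permits the plain choice $\mathcal A=[\underline F,U]$.

## 3. Applications

The results of this section are not needed for Theorem 2.3. They show that the same computation gives Proposition 2.4 and Corollary 2.5 of Gladin et al. (2025), with a sharp second-moment bound. We take their representation

$$
F_\rho(\varphi):=\inf_{\alpha\in\mathbb R}G_\rho(\varphi,\alpha)
$$

as the definition of the approximation, and set

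$$
\psi(a):=1+\frac{1-a}{a}\log(1-a)=\sum_{j\ge1}\frac{a^j}{j(j+1)},\qquad 0<a<1 .
$$

The proofs are in Appendix B.

**Proposition 3.1.** *Let $0<\rho<1$.*

*(i) $F_\rho(\varphi)$ is nonincreasing in $\rho$, and $F_\rho(\varphi)\le F(\varphi)$.*

*(ii) $F_\rho(\varphi)\to F(\varphi)$ as $\rho\downarrow0$, even if $F(\varphi)=\infty$.*

*(iii) If $a:=\rho\varkappa(\varphi)<1$, then*

$$
F_\rho(\varphi)\ \ge\ F(\varphi)-\psi(a)\ \ge\ F(\varphi)+\frac\rho2+\log(1-a).
$$

*(iv) If $\varphi\le m$ and $\rho e^{m-F(\varphi)}\le1$, then $F_\rho(\varphi)\ge F(\varphi)-\rho e^{m-F(\varphi)}$.*

*(v) For $1\le K<1/\rho$, the supremum of $F(\varphi)-F_\rho(\varphi)$ over all pairs $(\mu,\varphi)$ with $\varkappa(\varphi)\le K$ equals $\psi(\rho K)$.*

Since $\psi(a)/a\to1$ as $a\uparrow1$, the coefficient of $\rho\varkappa(\varphi)$ in Proposition 2.1(ii) cannot be lowered over the stated range.

**Corollary 3.2.** *For $b_1,\dots,b_n\in\mathbb R$ and $0<\rho\le1$,*

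$$
0\le\log\sum_{i=1}^ne^{b_i}-\inf_{\alpha\in\mathbb R}\Bigl\{\alpha-1+\sum_{i=1}^nh_\rho(b_i-\alpha)\Bigr\}\le\rho .
$$

## 4. Conclusion

Convergence of the SoftPlus method follows from two direct estimates of the surrogate and the usual telescoping sum. Removing the optimal auxiliary variable from the analysis both shortens the proof and improves its constants.

The order of convergence is unchanged: tuning $\rho$ in Theorem 2.3 gives $O(N^{-1/4})$. We do not address the $O(N^{-1/2})$ rate that Iashchinskaia & Gladin (2026) prove under stronger assumptions.

## A. Proofs for Section 2

**Proof of Proposition 2.1.** Put $Z:=e^{\varphi-F(\varphi)}$, so that $\mathbb EZ=1$ and $\mathbb EZ^2=\varkappa(\varphi)$.

(i) Since $h_\rho(s)\le e^s$, we have $G_\rho(\varphi,F(\varphi))\le F(\varphi)-1+\mathbb EZ=F(\varphi)$.

(ii) Put $u:=e^{F(\varphi)-\alpha}$ and $a:=\rho\varkappa(\varphi)\in(0,1]$. Under the probability measure $Z\,d\mu$, the variable $\rho Z$ has mean $a$. Tonelli's theorem, followed by Jensen's inequality for this measure and the convex function $y\mapsto1/(1+ty)$, gives

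$$
\mathbb E\,h_\rho(\varphi(X)-\alpha)
=\int_0^u\mathbb E\frac{Z}{1+t\rho Z}\,dt
\ \ge\ \int_0^u\frac{dt}{1+ta}
=\frac{\log(1+au)}{a}.
\tag{4}
$$

By $1-a\le e^{-a}$ and the weighted AM–GM inequality,

$$
1+au\ \ge\ (1-a)e^a+au\ \ge\ e^{a(1-a)}u^a .
$$

Hence the right-hand side of (4) is at least $1-a+\log u=1-a+F(\varphi)-\alpha$. Adding $\alpha-1$ proves the claim. ∎

**Proof of Theorem 2.3.** The surrogate is finite because $0<h_\rho(s)\le e^s$. The function $h_\rho$ is convex and increasing, so for $z=(\theta,\alpha)$, $z'=(\theta',\alpha')$ and $w$ as in (2),

$$
h_\rho(L(x,\theta')-\alpha')-h_\rho(L(x,\theta)-\alpha)
\ \ge\ w\bigl(\langle g(x,\theta),\theta'-\theta\rangle-(\alpha'-\alpha)\bigr).
$$

Adding $\alpha'-\alpha$ and integrating shows that $\mathbb E g_\rho(X,z)$ is a subgradient of $G_\rho$ at every feasible $z$. In particular, $G_\rho$ is convex. Since $0<w<1/\rho$ and $\rho\le1/\hat\varkappa\le1$, we also have $|1-w|\le1/\rho$, so

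$$
\mathbb E\|g_\rho(X,z)\|^2\le B^2:=\frac{M^2+1}{\rho^2}.
$$

Thus $G_\rho$ is $B$-Lipschitz on the compact set $\Theta\times\mathcal A$, and the expectations below are finite.

Fix $\theta^\star\in\Theta^\star$ and let $z^\star:=(\theta^\star,F^\star)$, which lies in $\Theta\times\mathcal A$. Projection does not increase the distance to $z^\star$. Expanding the square in (3) and conditioning on $z_k$ therefore gives

$$
\mathbb E\|z_{k+1}-z^\star\|^2
\le\mathbb E\|z_k-z^\star\|^2-2\eta\,\mathbb E\bigl[G_\rho(z_k)-G_\rho(z^\star)\bigr]+\eta^2B^2 .
$$

Summing over $k=1,\dots,N$ and using convexity, we get

$$
\mathbb E\,G_\rho(\bar z_N)-G_\rho(z^\star)
\le\frac{\|\theta_1-\theta^\star\|^2+|\mathcal A|^2}{2\eta N}+\frac{\eta B^2}{2}.
$$

By Proposition 2.1, $G_\rho(z^\star)\le F^\star$ and $G_\rho(\bar z_N)\ge F(\bar\theta_N)-\rho\hat\varkappa$. Substitute these bounds and take the infimum over $\theta^\star\in\Theta^\star$. As $\eta=R/(B\sqrt N)$,

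$$
\mathbb E\bigl[F(\bar\theta_N)-F^\star\bigr]
\le\frac{R^2}{2\eta N}+\frac{\eta B^2}{2}+\rho\hat\varkappa
=\frac{RB}{\sqrt N}+\rho\hat\varkappa . \qquad\blacksquare
$$

## B. Proofs for Section 3

**Proof of Proposition 3.1.** (i) Monotonicity follows from $h_\rho(s)=\int_0^{e^s}(1+\rho t)^{-1}dt$. The upper bound is Proposition 2.1(i), and it is trivial if $F(\varphi)=\infty$.

(ii) The truncation $\varphi_m:=\min\{\varphi,m\}$ has $\varkappa(\varphi_m)<\infty$. For small $\rho$, Proposition 2.1(ii) gives

$$
F_\rho(\varphi)\ge F_\rho(\varphi_m)\ge F(\varphi_m)-\rho\varkappa(\varphi_m).
$$

Let $\rho\downarrow0$ and then $m\uparrow\infty$. Monotone convergence and (i) give the limit.

(iii) By (4), $G_\rho(\varphi,\alpha)-F(\varphi)\ge a^{-1}\log(1+au)-\log u-1$. The right-hand side has derivative $(1+au)^{-1}-u^{-1}$ in $u$. It is therefore smallest at $u=1/(1-a)$, where it equals $-\psi(a)$. Comparing power series gives $\psi(a)\le-\log(1-a)-a/2$, and $a\ge\rho$ yields the second inequality.

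(iv) Here $Z\le e^{m-F(\varphi)}$, so $\varkappa(\varphi)=\mathbb EZ^2\le e^{m-F(\varphi)}$. Apply Proposition 2.1(ii).

(v) Put $a:=\rho K$. Since $\psi$ is increasing, (iii) shows that the supremum is at most $\psi(a)$. For the converse, let $Y$ equal $K$ with probability $1/K$ and $0$ otherwise. For $0<\varepsilon<1$, set $\varphi_\varepsilon:=\log(\varepsilon+(1-\varepsilon)Y)$. Then $F(\varphi_\varepsilon)=0$ and $\varkappa(\varphi_\varepsilon)=1+(1-\varepsilon)^2(K-1)\le K$. As $\varepsilon\downarrow0$,

$$
F_\rho(\varphi_\varepsilon)\le G_\rho\bigl(\varphi_\varepsilon,\log(1-a)\bigr)
\longrightarrow\log(1-a)-1+\frac1a\log\frac1{1-a}=-\psi(a). \qquad\blacksquare
$$

**Proof of Corollary 3.2.** Let $\mu$ be uniform on $\{1,\dots,n\}$ and let $\varphi(i):=b_i+\log n$. Then $F(\varphi)=\log\sum_ie^{b_i}$ and $\varkappa(\varphi)\le n$. The expression in braces equals $G_{\rho/n}(\varphi,\alpha)$, so Proposition 2.1 with parameter $\rho/n$ gives both inequalities. ∎
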